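\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\dtc}{\mathrm{DTC}}
\newcommand{\KL}{\mathsf{KL}}
\newcommand{\TV}{\mathsf{TV}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ent}{\mathcal{H}}
\newcommand{\mi}{\mathrm{I}}
\newcommand{\dv}{\mathrm{div}}
\newcommand{\rt}{\mathrm{root}}
\newcommand{\es}{\varepsilon_{\mathrm{score}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cV}{\mathcal{V}}

\title{Sampling uniform discrete diffusion models\\ at a cost sublinear in the dual total correlation}
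\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The cost of a discrete diffusion sampler is the number of times it evaluates the learned denoiser. For the uniform forward process on $[S]^d$, recent work shows that $\widetilde O(\dtc(X_0)/\eps)$ evaluations give KL error $\eps$, where $\dtc$ is the dual total correlation. By Pinsker's inequality, $\widetilde O(\dtc(X_0)/\eps^2)$ evaluations give total variation error $\eps$. We show that the linear dependence on $\dtc$ is not necessary. For a fixed vocabulary size and early stopping time, and for every target distribution,
\[
N=\widetilde O\Big(\big((1+\dtc(X_0))/\eps\big)^{3/4}\Big)
\]
evaluations suffice in expectation for total variation error $\eps$. The dimension enters this count only through logarithms. If the target is a mixture of $m$ product measures, the same sampler needs $(\log m)^{1/2+\gamma}\,\mathrm{polylog}(d/\eps)$ evaluations for any fixed $\gamma>0$. Both results allow an inverse polynomial score entropy loss, and their constants are polynomial in $S$ and in the inverse early stopping time. The sampler reproduces the marginals of the reverse process without following its paths. It splits the reverse probability flow into product flows indexed by a random tree of coordinate blocks, and runs one of them at a time for an exponentially distributed duration.
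\end{abstract}

\setcounter{tocdepth}{2}
\tableofcontents

\section{Introduction}

A discrete diffusion model generates a sequence by undoing a random corruption of its tokens \cite{austin,campbell,lou}. One evaluation of the model returns a prediction for every position. A sampler can therefore change many tokens at once, and may finish after far fewer evaluations than the sequence length $d$. How many it needs depends on the corruption, on the sampler, and on the dependence between the tokens. This paper concerns the uniform process, which corrupts a token by replacing it with a uniformly random one.

\subsection{Sampling efficiency and the linear barrier}

A standard measure of dependence in this setting is the dual total correlation
\[
\dtc(X)=\ent(X)-\sum_{i=1}^d\ent(X^i\mid X^{-i})\ \le\ d\log S .
\]
Dmitriev, Huang and Wei \cite[Theorem 1]{dhw} prove that the leave-one-out sampler reaches KL error $O(\es+\eps)$ in $\widetilde O(\dtc(X_0)/\eps)$ steps. Wainwright \cite{wainwright} and Chen and Wang \cite{cw} independently obtain bounds of this order. These analyses charge each step for the dependence it discards, and the charges add up to a multiple of $\dtc(X_0)$.

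For masking diffusion, a linear dependence cannot be avoided. Chen and Wang \cite{cw} consider the empirical measure of $e^{\Theta(d)}$ random binary strings, whose dual total correlation is $\Theta(d)$. They show that it requires $\widetilde\Omega(d)$ evaluations of an approximate masking score. With the uniform process, they show that $\widetilde\Omega(\sqrt d)$ evaluations are necessary for this family, and that $\widetilde O(\sqrt d/\eps^2)$ suffice for total variation error $\eps$. Their sampler is tailored to the family: it locates a single critical window of noise levels and crosses it. This leaves the following question.
\begin{center}
\emph{Can uniform diffusion sample every distribution with a number of evaluations\\ that is sublinear in its dual total correlation?}
\end{center}
We answer it affirmatively for every fixed vocabulary size and early stopping time.

\subsection{A flow perspective on adaptive sampling}

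The reverse process moves probability mass along the edges of $[S]^d$ while the noise level decreases. Its output law depends only on the net amount of mass carried along each edge at each noise level. We are free to change the order in which the moves are made.

We write this flow as a sum of \emph{frozen} flows. A frozen flow moves a block of coordinates independently, with rates that depend only on the coordinates outside the block. It can be followed for any length of time without evaluating the model. We follow it for an exponential time, and then use a few evaluations to choose the next flow. This choice conserves mass exactly whenever the rate of the clock exceeds the relative rate at which the flow piles up mass. The latter behaves like a centered sum over the block. So the clock has to tick at about the $\ell_2$ norm of the rates, whereas simulating each jump would cost their $\ell_1$ norm.

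\subsection{Our main contributions}

\begin{itemize}
\item \textbf{A sublinear guarantee for every target.} Theorem~\ref{thm:main} gives total variation error $\eps$ with $\widetilde O(((1+\dtc(X_0))/\eps)^{3/4})$ expected evaluations. Compared with the bound $\widetilde O(\dtc(X_0)/\eps^2)$ that follows from \cite{dhw,wainwright,cw}, both exponents decrease. To our knowledge, this is the first bound for uniform diffusion that is sublinear in $\dtc$ for all targets.

\item \textbf{Nearly square-root cost at high accuracy.} For mixtures of $m$ product measures, Theorem~\ref{thm:mix} gives $(\log m)^{1/2+\gamma}\,\mathrm{polylog}(d/\eps)$ expected evaluations. This includes every distribution supported on $m$ strings. The support need not be random, and $\log m$ may be much smaller than $d$.

\item \textbf{A sampler that routes flow on a tree.} Algorithm~\ref{alg} uses only the leave-one-out denoiser. We analyze it through an ideal sampler whose occupation measure is explicit. The main analytic tool is a dimension-free smoothing inequality (Lemma~\ref{lem:smooth}).
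\end{itemize}

These results do not supersede \cite[Theorem 1]{dhw} in every regime. That theorem controls KL divergence and also covers remasking. Its cost is logarithmic in $S$ and in the inverse early stopping time $1/\delta$, and its score error enters additively. Our guarantees are in total variation and concern the uniform process. They are polynomial in $S/\delta$ and require a score entropy loss of about $\eps^2/d$.

\subsection{Notation}

Throughout, $d,S\ge2$ and $\delta,\eps\in(0,1)$. We write $y\odot_i b$ for $y$ with coordinate $i$ replaced by $b$. The restrictions of $y$ to a set $B$ and to its complement are $y^B$ and $y^{-B}$. We set $\mu[f]=\sum_y\mu(y)f(y)$ and $z_\pm=\max(\pm z,0)$. A family of rates $a=(a_i(c,b))_{i,\,c\ne b}$ acts on functions and on measures by
\begin{align*}
(af)(y)&=\sum_i\sum_{b\ne y^i}a_i(y^i,b)\big(f(y\odot_ib)-f(y)\big),\\
(Ma)(y)&=\sum_i\sum_{b\ne y^i}\big(M(y\odot_ib)\,a_i(b,y^i)-M(y)\,a_i(y^i,b)\big),
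\end{align*}
and we put $|a_i|=\sum_{c\ne b}a_i(c,b)$.

The sampler has a fixed integer parameter $k\ge1$. \emph{The notation $X\lesssim Y$ means $X\le(S/\delta)^CY$, where $C$ depends only on $k$}, and $X\asymp Y$ means $X\lesssim Y\lesssim X$. Finally,
\[
L=C_0\log\frac{dS}{\delta\eps}.
\]
The constant $C_0$ depends only on $k$ and is chosen last. No constant hidden in $\lesssim$ depends on it. In statements of our own results, $\widetilde O$ hides powers of $SL/\delta$.

\subsection{Other related works}

\paragraph{Guarantees for discrete diffusion.}
Uniformization removes the discretization error at a cost nearly linear in $d$ \cite{chenying}. Adaptive bounds for masking diffusion, linear in $\dtc$ or in related quantities, appear in \cite{ccl,dhw1}. Higher-order solvers \cite{ren} and Gibbs correctors \cite{gibbs} improve the dependence on the accuracy. The latter have cost $\mathrm{poly}(d)\,\mathrm{polylog}(1/\eps)$ under a spectral gap condition. Autospeculation \cite{anari} needs only $\widetilde O(\sqrt d)$ parallel rounds, but makes a nearly linear number of queries. We count all evaluations.

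\paragraph{Gaussian diffusion.}
Direct total variation analyses improve on Pinsker's inequality \cite{liyan,ab}, and rejection sampling gives a polylogarithmic dependence on the accuracy \cite{fors}. Xun and Price \cite{xp} prove an $\widetilde\Omega(\sqrt d)$ lower bound. The recent paper \cite{settle} goes below linear cost with a predictor based on the probability flow ODE. That construction relies on a continuous state space.

\paragraph{Origins of the techniques.}
Our product reference process is the Bayes-optimal leave-one-out process of \cite{dhw}, and Lemma~\ref{lem:info} is a form of the $\dtc$ telescoping argument in \cite{dhw,wainwright,cw}. Switching between simple motions at rates that cancel their divergences is the principle behind lifted chains \cite{dhn} and the bouncy particle sampler \cite{bps}. Telescoping over resolutions comes from multilevel Monte Carlo \cite{giles}, and walking on a tree in both directions recalls Sinclair and Jerrum \cite{sj}. The proof of Proposition~\ref{prop:root} is modeled on Gundy's decomposition \cite{gundy}. Lemma~\ref{lem:smooth} was suggested by the $L^p$ analyticity bound of Liskevich and Perelmuter \cite{lp}. Its proof uses the entropic proof of the level-one inequality \cite{imr}.

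\section{Problem setup}

\subsection{The forward process}

Let $X_0\sim q_{\mathrm{data}}$ on $[S]^d$. In the uniform process, the coordinates evolve independently with transition matrix
\[
P_t(c,b)=e^{-t}\one\{b=c\}+(1-e^{-t})/S .
\]
Let $q_t$ be the law of $X_t$. As in \cite{dhw}, the goal is to sample from $q_\delta$, where $\delta$ is the early stopping time. We use the horizon $T=\delta+\lceil\log(8d/\eps)\rceil$. By time $T$, every coordinate has been resampled except with probability $de^{-T}$. Hence $\TV(q_T,\mathrm{Unif})\le\eps/8$.

\subsection{The learned denoiser}

The leave-one-out denoiser is $\pi_{t,i}(y^{-i})=\Pr(X_0^i=\cdot\mid X_t^{-i}=y^{-i})$, viewed as a row vector. One \emph{evaluation} at $(t,y)$ returns probability vectors $\widehat\pi_{t,i}(y^{-i})$ for all $i\in[d]$. This is the form of access used in \cite{dhw}. Our evaluation times are random.

Write $p=\pi_{t,i}(X_t^{-i})P_t$ and $\widehat p=\widehat\pi_{t,i}(X_t^{-i})P_t$. The true and estimated scores are $s=p(b)/p(c)$ and $\widehat s=\widehat p(b)/\widehat p(c)$. The score entropy loss \cite{lou} is
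\[
\mathcal L_{\mathrm{SE}}(t)=\sum_i\E\sum_{c,b}\frac{p(c)}S\Big(\widehat s-s-s\log\frac{\widehat s}s\Big)
=\sum_i\E\Big[\KL(p\|\widehat p)+\frac1S\sum_c\Big(\frac{p(c)}{\widehat p(c)}-1-\log\frac{p(c)}{\widehat p(c)}\Big)\Big].
\]

\begin{assumption}\label{asm}
$\mathcal L_{\mathrm{SE}}(t)\le\es$ for all $t\in[\delta,T+1]$.
\end{assumption}

The last sum over $c$ is nonnegative. Pinsker's inequality and the Cauchy--Schwarz inequality therefore give
\begin{equation}\label{eq:l1}
\sum_i\E\big\|\big(\widehat\pi_{t,i}(X_t^{-i})-\pi_{t,i}(X_t^{-i})\big)P_t\big\|_1\le\sqrt{2d\,\es},\qquad t\in[\delta,T+1].
\end{equation}
We use Assumption~\ref{asm} only through \eqref{eq:l1}.

\section{Discrete diffusion sampling with a tree of frozen flows}\label{sec:sampler}

The sampler lowers the noise level from $T$ to $\delta$ in stages of unit length. We describe one stage, first in terms of the exact denoiser. Its parameters are a bound $D\ge\max(1,\dtc(X_0))$, an exponent $\theta\in(0,1/L]$, and a threshold $K\ge L$.

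\subsection{A product reference for one stage}

Fix $u\ge\delta$, and put
\[
v=u+1,\qquad\ell=u+2,\qquad u_0=u-\delta/2 .
\]
The stage receives $y\sim q_v$ and aims at $q_u$. It first draws an \emph{anchor} $x\sim P_1^{\otimes d}(y,\cdot)$, so that $(y,x)$ has the law of $(X_v,X_\ell)$. The objects below depend on $x$.

For $t\in[u_0,v]$, let $\nu_t$ be the law of $X_t$ given $X_\ell=x$. Let $\mu_t=\bigotimes_i\mu_{t,i}$ be the product of its marginals. With $\rho_{t,i}=\pi_{\ell,i}(x^{-i})P_t$, Bayes' rule gives
\[
\mu_{t,i}(b)=\frac{\rho_{t,i}(b)P_{\ell-t}(b,x^i)}{\rho_{\ell,i}(x^i)},\qquad
r_t(y):=\frac{\nu_t(y)}{\mu_t(y)}=Z_x\,\frac{q_t(y)}{\prod_i\rho_{t,i}(y^i)},
\]
where $Z_x$ depends on neither $t$ nor $y$.

Freezing the denoiser at the anchor gives a reverse chain with independent coordinates. Its kernel from time $t$ to time $s\le t$ and its rates are
\[
R_{s,t}(y,z)=\prod_i\frac{\rho_{s,i}(z^i)P_{t-s}(z^i,y^i)}{\rho_{t,i}(y^i)},\qquad
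A_{t,i}(c,b)=\frac{\rho_{t,i}(b)}{S\rho_{t,i}(c)} .
\]
Substitution and the forward equation for $P_t$ give
\begin{equation}\label{eq:basic}
\mu_tR_{s,t}=\mu_s,\qquad R_{s,t}r_s=r_t,\qquad\partial_tR_{s,t}f=A_tR_{s,t}f,\qquad\partial_t\mu_t=-\mu_tA_t .
\end{equation}
Define $A^\dagger_{t,i}(c,b)=\mu_{t,i}(b)A_{t,i}(b,c)/\mu_{t,i}(c)$ and $G_t=A_t+A_t^\dagger$. The rates $G_t$ are reversible with respect to $\mu_t$. Since $t\ge\delta/2$ and $\ell-t\ge1$,
\begin{equation}\label{eq:bounded}
\rho_{t,i}(b)\asymp\mu_{t,i}(b)\asymp A_{t,i}(c,b)\asymp G_{t,i}(c,b)\asymp\frac{r_t(y\odot_ib)}{r_t(y)}\asymp1 .
\end{equation}

We transport a slightly tempered version of $\nu_t$, namely
\[
M_t=\nu_t^{1-\theta}\mu_t^\theta=\mu_tw_t,\qquad w_t=r_t^{1-\theta}.
\]
Its mass is at most one by H\"older's inequality. Tempering suppresses the states with $\log r_t\gg1/\theta$.

Put $g_t=\partial_tw_t-A_tw_t$. Then $g_t\ge0$, because $\partial_tr_t=A_tr_t$ and $r\mapsto r^{1-\theta}$ is concave. The definition of $A_t^\dagger$ gives $M_tA_t=\mu_t\cdot A^\dagger_tw_t+w_t\cdot(\mu_tA_t)$, where the dot is the pointwise product. Together with \eqref{eq:basic}, this yields
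\begin{equation}\label{eq:cont}
-\partial_tM_t=M_tA_t-\mu_t\cdot G_tw_t-\mu_t\cdot g_t .
\end{equation}
The first term is the frozen reverse flow, and the last is a small loss of mass. The middle term is a residual flow at fixed time, which we now decompose.

\subsection{Splitting the residual flow}

\paragraph{The tree.}
Let $n=\lceil D^{1/(2k)}\rceil$ and $J=k+\lceil\log_2d\rceil$. Put $n_j=n^j$ for $0\le j\le k$, and $n_j=2^{j-k}n^k$ for $k<j\le J$. Give each coordinate an independent uniform label in $[0,1)$.

For $j\le J$, cut $[0,1)$ into $n_j$ equal intervals. The \emph{blocks} at level $j$ are the nonempty sets of coordinates whose labels share an interval. The blocks at level $J+1$ are the singletons. Blocks at different levels count as different nodes, and inclusion makes them a tree with root $[d]$. Let $B_j(i)$ be the block at level $j$ that contains $i$.

\paragraph{Predictions along a branch.}
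Fix $t\in[u,v]$ and $y$. For $0\le j\le J$, define $s_j\in[t,\ell]$ by
\[
e^{-s_j}=(1-1/n_j)e^{-t}+e^{-\ell}/n_j .
\]
For a block $B$, let $z_B$ agree with $x$ on $B$ and with $y$ outside $B$. Set
\[
p_i^{(j)}=\pi_{s_j,i}\big(z_{B_j(i)}^{-i}\big)P_t\quad(0\le j\le J),\qquad p_i^{(J+1)}=\pi_{t,i}(y^{-i})P_t .
\]
In particular, $p_i^{(0)}=\rho_{t,i}$. Define
\[
h_i^{(j)}(c,b)=(1-\theta)\log\frac{p_i^{(j)}(b)\,p_i^{(0)}(c)}{p_i^{(j)}(c)\,p_i^{(0)}(b)} .
\]
Then $h_i^{(0)}=0$. Writing $h_i=h_i^{(J+1)}$, we have
\begin{equation}\label{eq:ratio}
\frac{w_t(y\odot_ib)}{w_t(y)}=e^{h_i(y^i,b)},\qquad
\frac{M_t(y\odot_ib)}{M_t(y)}=\frac{\mu_{t,i}(b)}{\mu_{t,i}(y^i)}\,e^{h_i(y^i,b)} .
\end{equation}

\paragraph{Frozen rates.}
Differences of predictions can be negative, while rates cannot. We therefore telescope multiplicatively. Let $\mathrm{clip}$ be the projection onto $[-1/J,1/J]$. Entrywise in $(c,b)$, define
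\[
\xi_i^{(j)}=\begin{cases}
h_i^{(j)}-h_i^{(j-1)},&1\le j\le k,\\
\mathrm{clip}\big(h_i^{(j)}-h_i^{(j-1)}\big),&k<j\le J,\\
h_i-\sum_{l=1}^J\xi_i^{(l)},&j=J+1,
\end{cases}
\qquad\quad
\alpha_i^{(j)}=\exp\Big(\sum_{l=1}^j\big(\xi_i^{(l)}\big)_+\Big).
\]
Thus $\alpha_i^{(0)}=1$. The rates at level $j\ge1$, and their relative net outflow from $y$, are
\begin{align*}
a_i^{(j)}(c,b)&=G_{t,i}(c,b)\big(\alpha_i^{(j)}(c,b)-\alpha_i^{(j-1)}(c,b)\big),\\
\dv_i^{(j)}&=\sum_{b\ne y^i}\Big(a_i^{(j)}(y^i,b)-a_i^{(j)}(b,y^i)\frac{M_t(y\odot_ib)}{M_t(y)}\Big).
\end{align*}

\begin{lemma}\label{lem:split}
The rates $a_i^{(j)}$ depend on $y$ only through $y^{-B_j(i)}$. They satisfy $0\le a_i^{(j)}(c,b)\lesssim|\xi_i^{(j)}(c,b)|\lesssim1$, and
\[
\sum_{j=1}^{J+1}\dv_i^{(j)}=\psi_i:=\sum_{b\ne y^i}G_{t,i}(y^i,b)\big(e^{h_i(y^i,b)}-1\big).
\]
\end{lemma}

By \eqref{eq:ratio}, $\sum_i\psi_i=G_tw_t/w_t$. So the frozen flows together produce the middle term of \eqref{eq:cont}.

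\subsection{The sampler}

Let $\Lambda=(S/\delta)^{C_1}$, with $C_1$ sufficiently large in terms of $k$. For a block $B$ at level $j\ge1$, let $a_B=(a_i^{(j)})_{i\in B}$ and set
\[
\lambda_B=\Lambda L\Big(\sum_{i\in B}|a_i^{(j)}|^2\Big)^{1/2},\qquad
\dv_B=\sum_{i\in B}\dv_i^{(j)},\qquad
\Phi_B=\sum_{i\in B}\Big(\psi_i-\sum_{l=1}^{j-1}\dv_i^{(l)}\Big).
\]
For the root, set
\[
\lambda_\rt=\Lambda\sqrt{LK},\qquad\dv_\rt=-\sum_i\psi_i,\qquad\Phi_\rt=0 .
\]
These are functions of $(t,y)$. Lemma~\ref{lem:split} gives, at every node,
\begin{equation}\label{eq:kirchhoff}
\Phi_B=\dv_B+\sum_{B'\text{ child of }B}\Phi_{B'} .
\end{equation}
Thus $\Phi_B$ is the relative net flux that the subtree of $B$ must receive from its parent.

The state of the sampler is a triple $(t,y,B)$. A \emph{run} at $B$ draws an exponential time $\tau$ of rate $\lambda_B$ and proceeds as follows.
\begin{itemize}
\item If $B$ is not the root, the coordinates in $B$ evolve independently with rates $a_B$ for the duration $\tau$. The value of $t$ is unchanged.
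\item If $B$ is the root, let $t'=\max(u,t-\tau)$. Replace $y$ by a draw from $R_{t',t}(y,\cdot)$, and $t$ by $t'$.
\end{itemize}

\begin{algorithm}[ht]
\DontPrintSemicolon
\caption{Tree flow sampler}\label{alg}
\KwIn{Denoiser $\widehat\pi$, used in place of $\pi$ in every formula; parameters $k,D,\theta,K$; budget $N_{\max}$.}
Draw $y$ uniformly from $[S]^d$\;
\For{$u=T-1,T-2,\dots,\delta$}{
Draw the anchor $x$ and the tree, and evaluate the denoiser at $(u+2,x)$\;
Set $t\gets u+1$ and $B\gets\rt$, and make a run at the root\;
\While{$t>u$}{
Evaluate the denoiser at $(t,y)$\;
Evaluate it at $(s_j,z_{B'})$ for each block $B'$ of level $j\in[J]$ on the path from the root to $B$, including $B$\;
Make a \emph{decision}: choose one of the following actions with probability proportional to its weight\;
\quad move to a child $B'$, with weight $(\Phi_{B'})_+$\;
\quad move to the parent, with weight $(\Phi_B)_-$\;
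\quad make a run at $B$, with weight $(\lambda_B+\dv_B)_+$\;
}}
\Return{$y$}\;
\end{algorithm}

Algorithm~\ref{alg} returns the current $y$ immediately if all weights vanish or if it would exceed $N_{\max}$ evaluations. The weight of a child $B'$ does not involve the predictions at $z_{B'}$. Hence a decision costs at most $J+1$ evaluations, however many children there are. A run costs none.

\subsection{An ideal sampler}

Conservation of mass calls for launching runs with weight $\lambda_B+\dv_B$, which can be negative. We call
\[
V_B=(\lambda_B+\dv_B)_-
\]
the \emph{shortfall} of the clock. For the analysis, we define an ideal stage that repairs the shortfall. It uses the exact denoiser, has no budget, and differs from a real stage in three further ways.
\begin{enumerate}
\item Given $x$, it starts from the sub-probability measure $M_v$.
\item A run at $B$ stops at rate $\lambda_B+V_B(t,y)$, evaluated at its current state.
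\item During a run at the root, it is killed at rate $g_t(y)/w_t(y)$.
\end{enumerate}
Let $W_B(t,y)$ be the sum of the weights at a decision.

\begin{proposition}\label{prop:ideal}
Fix the anchor and the tree. The ideal stage ends almost surely, and it has the following properties.
\begin{enumerate}
\item[(a)] The expected number of decisions at $(\mathrm dt,y,B)$ is at most $M_t(y)W_B(t,y)\dd t$.
\item[(b)] The expected duration spent at $(\mathrm dt,y)$ during runs at $B$ is at most $M_t(y)\dd t$.
\item[(c)] The output measure is at most $M_u$, and the killed mass is at most $M_v[1]-M_u[1]$.
\end{enumerate}
\end{proposition}

\section{Main results}

Let $N$ be the number of evaluations made by Algorithm~\ref{alg}, and let $p_{\mathrm{output}}$ be the law of its output. All proofs for this section and for Section~\ref{sec:sampler} are in Appendix~\ref{app:main}.

\begin{theorem}\label{thm:main}
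There is an absolute constant $C$ such that the following holds. Let $q_{\mathrm{data}}$ be any distribution on $[S]^d$, and let $D\ge\max(1,\dtc(X_0))$. Suppose that Assumption~\ref{asm} holds with
\begin{equation}\label{eq:acc}
\es\le\Big(\frac{\delta}{SL}\Big)^{C}\frac{\eps^2}d .
\end{equation}
Then Algorithm~\ref{alg}, with $k=1$ and other parameters depending only on $(d,S,\delta,\eps,D)$, satisfies
\[
\TV(q_\delta,p_{\mathrm{output}})\le\eps,\qquad\E N\le\Big(\frac{SL}\delta\Big)^C\Big(\frac D\eps\Big)^{3/4}.
\]
\end{theorem}

\begin{theorem}\label{thm:mix}
For every integer $k\ge1$ there is a constant $C=C(k)$ such that the following holds. Let $q_{\mathrm{data}}$ be a finite mixture of product measures in which some $m$ components have total weight at least $1-e^{-L}$. Suppose that Assumption~\ref{asm} and \eqref{eq:acc} hold. Then Algorithm~\ref{alg}, with parameters depending only on $(d,S,\delta,\eps,m,k)$, satisfies
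\[
\TV(q_\delta,p_{\mathrm{output}})\le\eps,\qquad\E N\le\Big(\frac{SL}\delta\Big)^C(2+\log m)^{\frac12+\frac1{4k}} .
\]
\end{theorem}

The algorithm does not need to know the components. Theorem~\ref{thm:mix} covers both targets in the experiments of \cite{dhw}. Their smoothed mixture of strings is a mixture of product measures. For their Markov chain with flip probability $2/d$, the strings with $O(L)$ flips carry all but $e^{-L}$ of the mass, so $\log m=O(L\log d)$. In both cases the cost becomes polylogarithmic in $1/\eps$.

For the random empirical measures of \cite{cw}, both $\log m$ and $\dtc(X_0)$ are $\Theta(d)$. The exponent in Theorem~\ref{thm:mix} thus approaches that of their $\widetilde\Omega(\sqrt d)$ lower bound. That bound is stated for their own error model and for the unsmoothed target, and we use it only as a benchmark.

To reach a much smaller noise level, one can continue from time $\delta$ with the sampler of \cite{dhw}. By their Propositions 2--4, the additional cost involves only the difference $\dtc(X_0)-\dtc(X_\delta)$.

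\begin{proof}[Proof sketch]
We couple each stage with its ideal version (Proposition~\ref{prop:decomp}). The clocks below the root cost about $D^{1/2+1/(4k)}$ and have negligible shortfall (Proposition~\ref{prop:tree}). The root clock costs about $\sqrt K$. Its shortfall is about $\theta^{-1/2}$ times the probability that $\log r$ exceeds $K$ (Proposition~\ref{prop:root}). Tempering adds an error $\theta D$, so we take $\theta\approx\eps/D$. In general the tail probability is at most about $D/K$, which leads to $K\approx(D/\eps)^{3/2}$. For mixtures it is already negligible at $K\approx\log m+L$ (Proposition~\ref{prop:tail}).
\end{proof}

We now state these steps for a fixed stage. With expectations over the anchor $x\sim q_\ell$ and the tree, define
\[
\cC=\E\int_u^v\sum_{B\ne\rt}M_t[\lambda_B]\dd t,\qquad
\cV_{\mathrm{tree}}=\E\int_u^v\sum_{B\ne\rt}M_t[V_B]\dd t,\qquad
\cV_\rt=\E\int_u^vM_t[V_\rt]\dd t,
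\]
and $\cV=\cV_{\mathrm{tree}}+\cV_\rt$.

\begin{proposition}\label{prop:decomp}
Under Assumption~\ref{asm}, run one stage without a budget on an input with law $q_v$. Let $N_u$ be its number of evaluations. On an extended probability space, there is an event $\cE$ on which the stage reaches time $u$, and such that $\Pr(\cE,\ \mathrm{output}=y)\le q_u(y)$ for every $y$. Moreover,
\[
\Pr(\cE^c)\lesssim\theta D+\cV+L^3\big(\sqrt{d\,\es}+de^{-L}\big),\qquad
\E[N_u\one_\cE]\lesssim L^2(\lambda_\rt+\cC+\cV).
\]
\end{proposition}

The three error terms come from tempering, from the shortfall, and from score estimation.

\paragraph{The clocks below the root.}
A block contains about a fraction $1/n_j$ of the coordinates, and hiding it changes the predictions by about $D/n_j$ in total squared norm. This offsets the number of blocks at level $j$.

\begin{proposition}\label{prop:tree}
$\cC\lesssim L^2D^{\frac12+\frac1{4k}}$ and $\cV_{\mathrm{tree}}\lesssim L^2de^{-L}$.
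\end{proposition}

\paragraph{The root clock.}
The root clock must be set without knowing how much dependence the current sample will reveal. Its shortfall is governed by the tail
\[
\cP(K)=\E_x\,\nu_{u_0}\big(\log r_{u_0}>K\big).
\]

\begin{proposition}\label{prop:root}
$\cV_\rt\lesssim L^2\theta^{-1/2}\big(\cP(K)+d\sqrt K\,e^{-L}\big)$.
\end{proposition}

\begin{proposition}\label{prop:tail}
For every target, $\cP(K)\lesssim D/K$. For a target as in Theorem~\ref{thm:mix}, $\dtc(X_0)\le2+\log m$. For such a target, $\cP(K)\lesssim de^{-L}$ when $K=(S/\delta)^{C_2}(L+\log m)$, where $C_2$ is a sufficiently large constant.
\end{proposition}

\section{Discussion}

At a fixed vocabulary size and noise level, the number of evaluations needed for uniform diffusion is sublinear in the dual total correlation. The gain comes from reordering the moves of the reverse process. It requires no information beyond the usual denoiser. Several questions remain open.

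\begin{itemize}
\item We do not know whether $3/4$ can be lowered to $1/2$ for all targets. The loss comes from the factor $\theta^{-1/2}$ in Proposition~\ref{prop:root}, which matters only when $\log r$ has a heavy tail.
\item We have not optimized the power of $S/\delta$. The correct joint dependence on $\dtc$, $S$ and $\delta$ is unknown to us.
\item The factor $1/d$ in \eqref{eq:acc} arises because the weights add up errors over the coordinates. It would be useful to replace it by a function of $\dtc$.
\item Our frozen rates need moves in both directions between every two symbols. The construction does not apply as it stands to the remasking process.
\end{itemize}

\appendix

\section{Technical preparations}\label{app:tech}

The following lemmas are proved in Appendix~\ref{app:techproofs}. The first bounds the effect of a noisier context on the predictions.

\begin{lemma}\label{lem:info}
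For $0\le t\le s\le t+3$,
\[
\sum_i\E\big\|\big(\pi_{t,i}(X_t^{-i})-\pi_{s,i}(X_s^{-i})\big)P_t\big\|_1^2\le2e^6\big(\dtc(X_t)-\dtc(X_s)\big).
\]
In particular, $\dtc(X_t)$ is nonincreasing in $t$.
\end{lemma}

The second shows that tempering changes little.

\begin{lemma}\label{lem:temper}
For $t\in[u_0,v]$,
\[
\E_x\nu_t[(\log r_t)_+]\lesssim D,\qquad\E_x\|M_t-\nu_t\|_1\lesssim\theta D,\qquad M_t\le e\,\nu_t+e^{1-L}\mu_t .
\]
\end{lemma}

The third concerns a function bounded by $e^H$. After smoothing, $G_t$ acts on it at a rate of order $\sqrt H$ instead of $d$, up to a negligible error.

\begin{lemma}\label{lem:smooth}
Let $u_0\le s<t\le v$ and $H\ge0$. There is a number $\Gamma\lesssim\sqrt{L(H+L)}/(t-s)$, independent of $x$, such that every $f:[S]^d\to[0,e^H]$ satisfies
\[
\mu_t\big[(G_tR_{s,t}f-\Gamma R_{s,t}f)_+\big]\le\Gamma e^{-L}(\mu_s[f]+2).
\]
Consequently, $\mu_t[(G_tR_{s,t}f)_+]\le2\Gamma(\mu_s[f]+e^{-L})$.
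\end{lemma}

We also record the law of the query points. Draw $x\sim q_\ell$, then $y\sim\nu_t$, and draw the tree independently. Fix $i$ and $j\le J$. Each coordinate other than $i$ lies in $B_j(i)$ independently with probability $1/n_j$. Since $(1-1/n_j)I+P_{\ell-t}/n_j=P_{s_j-t}$, we obtain
\begin{equation}\label{eq:law}
\big(y,\ z_{B_j(i)}^{-i}\big)\overset{d}{=}\big(X_t,\ X_{s_j}^{-i}\big),\qquad s_j-t\le(\ell-t)/n_j\le2/n_j .
\end{equation}
The bound on $s_j-t$ follows from convexity of the exponential.

\section{Proofs of the main results}\label{app:main}

\subsection{Proofs of Theorems~\ref{thm:main} and~\ref{thm:mix}}

We may assume $D\le\max(1,d\log S)$ in Theorem~\ref{thm:main}, and $m\le S^d$ in Theorem~\ref{thm:mix}. In the latter case, put $D=2+\log m$. This is admissible by Proposition~\ref{prop:tail}. In both cases choose
\[
\theta=(\delta/S)^{C_3}\,\frac{\eps}{LD},
\]
where $C_3$ is large compared with the exponents hidden in Propositions~\ref{prop:decomp}--\ref{prop:tail}. Those exponents do not depend on $\theta$.

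For Theorem~\ref{thm:main}, take $K=L^2\theta^{-3/2}$. Then $L^2\theta^{-1/2}\cP(K)\lesssim\theta D$. For Theorem~\ref{thm:mix}, take $K$ from Proposition~\ref{prop:tail}, so that $\cP(K)\lesssim de^{-L}$.

Every term containing $e^{-L}$ is multiplied by a polynomial in $L$ and $dS/(\delta\eps)$ that does not depend on $C_0$. For $C_0$ large, these terms add up to at most $\eps/(12L)$. The terms of order $\theta D$ contribute at most $\eps/(12L)$ by the choice of $C_3$. The score term contributes at most $\eps/(12L)$ by \eqref{eq:acc}. In the same way, $\cV\le1$. Each stage therefore satisfies
\[
\Pr(\cE^c)\le\frac{\eps}{4L},\qquad\E[N_u\one_\cE]\le N_0,\qquad\text{where }N_0\lesssim L^4\big(\sqrt K+D^{\frac12+\frac1{4k}}\big).
\]

We now chain the stages, ignoring the budget at first. There are at most $L$ stages. On an event of probability at least $1-\eps/8$, the initial state has a sub-law dominated by $q_T$. For each stage, we generate $\cE$ from its conditional law given the input and the trajectory of that stage.

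Suppose that the input of a stage, restricted to the earlier good events, has a sub-law dominated by $q_v$. Then all three conclusions of Proposition~\ref{prop:decomp} hold for this sub-law. By induction, the intersection $\cE_*$ of the good events satisfies
\[
\Pr(\cE_*^c)\le\eps/2,\qquad\Pr(\cE_*,\ \mathrm{output}=y)\le q_\delta(y),\qquad\E[N\one_{\cE_*}]\le LN_0 .
\]

Finally, impose the budget $N_{\max}=2LN_0/\eps$. By Markov's inequality, it removes at most $\eps/2$ of the probability of $\cE_*$. So $p_{\mathrm{output}}$ and $q_\delta$ dominate a common measure of mass at least $1-\eps$, which gives the error bound. The expected cost is at most
\[
LN_0+N_{\max}\Pr(\cE_*^c)\le2LN_0 .
\]
In Theorem~\ref{thm:main}, $k=1$ and $\sqrt K\lesssim L^2(D/\eps)^{3/4}$. In Theorem~\ref{thm:mix}, $\sqrt K\lesssim\sqrt{LD}$. This proves both cost bounds. \qed

\subsection{Proof of Lemma~\ref{lem:split}}

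For $l\le j$, the prediction $p_i^{(l)}$ depends on $y$ only through the coordinates outside $B_l(i)\supseteq B_j(i)$. This proves the first claim.

All entries of the predictions are at least $(1-e^{-\delta})/S\ge\delta/(2S)$. Hence $|h_i^{(j)}|\le2\log(2S/\delta)$. The clipped increments have total size at most one. It follows that $\sum_j|\xi_i^{(j)}|=O(k\log(S/\delta))$, so $1\le\alpha_i^{(j)}\lesssim1$. With \eqref{eq:bounded}, this gives the bounds on $a_i^{(j)}$.

Each $\xi_i^{(j)}$ is antisymmetric in $(c,b)$, and their sum is $h_i$. Therefore $\alpha=\alpha_i^{(J+1)}$ satisfies $\alpha(c,b)=\alpha(b,c)e^{h_i(c,b)}$. Put $c=y^i$. Reversibility of $G_t$ and \eqref{eq:ratio} give
\[
\sum_j\dv_i^{(j)}=\sum_{b\ne c}G_{t,i}(c,b)\Big(\alpha(c,b)-1-\big(\alpha(b,c)-1\big)e^{h_i(c,b)}\Big)=\psi_i .
\]
\qed

\subsection{Proof of Proposition~\ref{prop:ideal}}

The successive decision states form a Markov chain with a substochastic kernel $\mathcal Q$. Let $\iota$ be the measure of the first decision state. Let $\varpi$ be the finite measure $M_t(y)W_B(t,y)\dd t$. We claim that
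\begin{equation}\label{eq:inv}
\varpi=\iota+\varpi\mathcal Q .
\end{equation}
Under $\varpi$, runs at $B$ are launched with intensity $M_t\cdot(\lambda_B+\dv_B+V_B)\dd t$.

Let $B$ be a block other than the root, and fix $t$ and $y^{-B}$. On this fiber, $a_B$ and $\lambda_B$ are constant. If $\lambda_B=0$, then $\dv_B=V_B=0$ and there are no runs. Otherwise, the occupation measure $O$ of the launched runs is the unique solution of
\[
O\cdot(\lambda_B+V_B)-Oa_B=M_t\cdot(\lambda_B+\dv_B+V_B).
\]
Since $M_ta_B=-M_t\cdot\dv_B$, the solution is $O=M_t$.

At the root, include the initial run from $M_v$. The mass $O_t$ of runs in progress at time $t$ solves
\[
-\partial_tO_t=O_tA_t-O_t\cdot\Big(\lambda_\rt+V_\rt+\frac{g_t}{w_t}\Big)+M_t\cdot(\lambda_\rt+\dv_\rt+V_\rt),\qquad O_v=M_v .
\]
By \eqref{eq:cont}, the solution is $O_t=M_t$.

In both cases, runs end at $(\mathrm dt,y,B)$ with intensity $M_t\cdot(\lambda_B+V_B)\dd t$. Adding the moves along the tree, the arrivals at this state have intensity
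\[
M_t\cdot\Big(\lambda_B+V_B+(\Phi_B)_++\sum_{B'\text{ child}}(\Phi_{B'})_-\Big)\dd t .
\]
On the other hand,
\[
W_B=\lambda_B+\dv_B+V_B+(\Phi_B)_-+\sum_{B'\text{ child}}(\Phi_{B'})_+ .
\]
By \eqref{eq:kirchhoff}, the arrivals have intensity $M_t\cdot W_B\dd t$. This proves \eqref{eq:inv}.

Iterating \eqref{eq:inv} gives $\sum_{l\ge0}\iota\mathcal Q^l\le\varpi$, which is (a). In particular, there are finitely many decisions almost surely. Every run ends almost surely, so the stage ends.

The actual launch intensities are dominated by those under $\varpi$. The same then holds for the occupation measures, which gives (b) and the bound on the output. The killed mass is at most $\int_u^v\mu_t[g_t]\dd t$. By \eqref{eq:basic}, this integral equals $M_v[1]-M_u[1]$. \qed

\subsection{Proof of Proposition~\ref{prop:decomp}}

Hats denote quantities computed from $\widehat\pi$. Give the real and ideal stages the same anchor and tree. Their initial measures are $\nu_v$ and $M_v$. Start them at the same point on the common part $\min(\nu_v,M_v)$.

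While the two stages agree, couple their decisions maximally, and couple the jumps and stops of their runs at the smaller of the two rates. At a decision, they separate with probability at most the $\ell_1$ distance between the weight vectors divided by $W_B$. During a run at a block $B$ of level $j\ge1$, they separate at rate at most
\[
V_B+|\widehat\lambda_B-\lambda_B|+\sum_{i\in B}\sum_{b\ne y^i}\big|\widehat a_i^{(j)}(y^i,b)-a_i^{(j)}(y^i,b)\big| .
\]
The estimated rates also depend only on $y^{-B}$. So their values at the launch equal their values at the current state. At the root, the same bound holds with $A_t$ in place of $a_B$.

Put $\mathrm{err}_i=\sum_{j=0}^{J+1}\|\widehat p_i^{(j)}-p_i^{(j)}\|_1$. The bounds in \eqref{eq:bounded} on one-coordinate quantities, and those in the proof of Lemma~\ref{lem:split}, hold for the estimates too. Clipping and taking positive parts are $1$-Lipschitz. Hence $\sum_j|\widehat\xi_i^{(j)}-\xi_i^{(j)}|\lesssim\mathrm{err}_i$. It follows that each of $A_{t,i}$, $a_i^{(j)}$, $\dv_i^{(j)}$ and $\psi_i$ has error $\lesssim\mathrm{err}_i$. Both $\lambda_B$ and $\Phi_B$ have error $\lesssim L\sum_{i\in B}\mathrm{err}_i$.

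Sum over the $O(L)$ levels and apply Proposition~\ref{prop:ideal}(a) and (b). The factor $W_B$ in (a) cancels the denominator above, and we obtain
\[
\Pr(\text{separation})\lesssim\cV+L^2\,\E\int_u^vM_t\Big[\sum_i\mathrm{err}_i\Big]\dd t .
\]
For probability vectors $\pi,\pi'$ we have $(\pi-\pi')P_t=e^{s-t}(\pi-\pi')P_s$. So \eqref{eq:law} and \eqref{eq:l1} give $\E\,\nu_t[\sum_i\mathrm{err}_i]\lesssim L\sqrt{d\,\es}$. Also, $\sum_i\mathrm{err}_i\lesssim dL$ always. By the last bound in Lemma~\ref{lem:temper},
\[
\Pr(\text{separation})\lesssim\cV+L^3\big(\sqrt{d\,\es}+de^{-L}\big).
\]

Consider the event that the stages start together, never separate, and the ideal stage is not killed. Given the anchor and the tree, the output on this event has a sub-law dominated by $M_u$. Thin the event with an additional coin so that this sub-law is also dominated by $\nu_u$, and call the result $\cE$. Averaging over $x$ gives domination by $q_u$.

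The start loses at most $\|M_v-\nu_v\|_1$. Killing loses at most $1-M_u[1]\le\|M_u-\nu_u\|_1$. Thinning loses at most $\|M_u-\nu_u\|_1$. By Lemma~\ref{lem:temper}, these losses have mean $\lesssim\theta D$. This proves the bound on $\Pr(\cE^c)$.

On $\cE$, the real stage makes the same decisions as the ideal stage. For every node, $M_t[\dv_B]=0$. Therefore
\[
M_t[(\lambda_B+\dv_B)_+]=M_t[\lambda_B+V_B],\qquad M_t[|\dv_B|]=2M_t[(\dv_B)_-]\le2M_t[\lambda_B+V_B].
\]
Moreover, $\sum_BW_B=\sum_B\big((\lambda_B+\dv_B)_++|\Phi_B|\big)$, and \eqref{eq:kirchhoff} gives $\sum_B|\Phi_B|\le(J+1)\sum_{B\ne\rt}|\dv_B|$. By Proposition~\ref{prop:ideal}(a), the expected number of ideal decisions is $\lesssim\lambda_\rt+L(\cC+\cV)$. Each costs at most $J+1$ evaluations, and the anchor costs one more. \qed

\subsection{Proof of Proposition~\ref{prop:tree}}

\paragraph{Cost.}
For $0\le j\le J$, let $\Delta_j(t)=\E\,\nu_t\big[\sum_i\|p_i^{(j)}-p_i^{(J+1)}\|_1^2\big]$. By \eqref{eq:law} and Lemma~\ref{lem:info},
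\[
\Delta_j(t)\lesssim\dtc(X_t)-\dtc(X_{t+2/n_j}).
\]
Since $0\le\dtc(X_t)\le D$, integration gives
\begin{equation}\label{eq:delta}
\int_u^v\Delta_j(t)\dd t\lesssim D/n_j .
\end{equation}

For $1\le j\le J$, Lemma~\ref{lem:split} gives $|a_i^{(j)}|\lesssim\|p_i^{(j)}-p_i^{(j-1)}\|_1$. There are at most $n_j$ blocks at level $j$. By the Cauchy--Schwarz inequality and \eqref{eq:delta},
\[
\E\int_u^v\sum_{B\text{ at level }j}\nu_t[\lambda_B]\dd t\lesssim L\sqrt{n_jD/n_{j-1}}\lesssim LD^{\frac12+\frac1{4k}} .
\]

For the singletons, use $|z-\mathrm{clip}(z)|\le Jz^2$ to obtain
\[
|\xi_i^{(J+1)}|\le|h_i-h_i^{(J)}|+J\sum_{k<j\le J}|h_i^{(j)}-h_i^{(j-1)}|^2 .
\]
Since $n_J\ge d$ and $n_k\ge\sqrt D$, their contribution is
\[
\lesssim L\int_u^v\Big(\sqrt{d\Delta_J(t)}+J\sum_{j=k}^J\Delta_j(t)\Big)\dd t\lesssim L\Big(\sqrt{dD/n_J}+JD/n_k\Big)\lesssim L^2\sqrt D .
\]
Always $\sum_{B\ne\rt}\max_y\lambda_B\lesssim L^2d$. So by Lemma~\ref{lem:temper}, replacing $\nu_t$ with $M_t$ costs a factor $e$ and an additive term $\lesssim L^2de^{-L}\le L^2$. Summing over the levels proves the bound on $\cC$.

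\paragraph{Shortfall.}
Fix the anchor, the tree, $t$, and a block $B$ at level $j\ge1$. For a positive measure $\sigma$, put
\[
F_\sigma(y)=\sum_{i\in B}\sum_{b\ne y^i}\Big(a_i^{(j)}(b,y^i)\frac{\sigma(y\odot_ib)}{\sigma(y)}-a_i^{(j)}(y^i,b)\Big).
\]
Let $\zeta=L/\lambda_B$, with $\zeta=0$ where $\lambda_B=0$. This is a function of $y^{-B}$.

Suppose that $\sigma$ is a product probability measure whose marginals have entries $\gtrsim1$. Under $\sigma$, given $y^{-B}$, the terms indexed by $i$ are independent and centered. The $i$th term has absolute value $\lesssim|a_i^{(j)}|$. For $C_1$ large, Hoeffding's lemma gives $\sigma[e^{\zeta F_\sigma}]\le2$.

This applies to $\mu_t$. It also applies to the law $\sigma_{X_0}$ of $X_t$ given $X_0$ and $X_\ell=x$, which is a product measure with such marginals. By Bayes' rule,
\[
F_{\nu_t}(y)=\E\big[F_{\sigma_{X_0}}(y)\mid X_t=y,\ X_\ell=x\big].
\]
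Jensen's inequality now gives $\nu_t[e^{\zeta F_{\nu_t}}]\le2$.

The inequality of arithmetic and geometric means gives $-\dv_B=F_{M_t}\le(1-\theta)F_{\nu_t}+\theta F_{\mu_t}$. By H\"older's inequality,
\[
M_t[e^{-\zeta\dv_B}]\le\nu_t[e^{\zeta F_{\nu_t}}]^{1-\theta}\,\mu_t[e^{\zeta F_{\mu_t}}]^\theta\le2 .
\]
Since $z_+\le e^{Lz}$, we have $V_B\le\lambda_Be^{-L}e^{-\zeta\dv_B}$. Hence $M_t[V_B]\le2e^{-L}\max_y\lambda_B$. Summing over $B$ completes the proof. \qed

\subsection{Proof of Proposition~\ref{prop:root}}

Fix the anchor. Write $\lambda=\lambda_\rt$, $\bar r=e^{L/\theta}$ and $\beta=\nu_{u_0}(\log r_{u_0}>K)$.

\paragraph{Step 1: removing extreme values.}
Concavity gives $G_tw_t\le(1-\theta)r_t^{-\theta}G_tr_t$. Therefore
\[
M_t[V_\rt]=\mu_t[(G_tw_t-\lambda w_t)_+]\le\mu_t\big[r_t^{-\theta}(G_tr_t-\lambda r_t)_+\big].
\]
By \eqref{eq:bounded}, $|G_tr_t|\lesssim dr_t$. Since $\theta L\le1$, the sets $\{r_t<e^{-L}\}$ and $\{r_t\ge\bar r\}$ each contribute $\lesssim de^{-L}$. Elsewhere, $r_t^{-\theta}\le e$.

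\paragraph{Step 2: splitting the density.}
By \eqref{eq:basic}, $r_t=r_t^{\mathrm{lo}}+r_t^{\mathrm{hi}}$, where
\[
r_t^{\mathrm{lo}}=R_{u_0,t}\big(r_{u_0}\one\{r_{u_0}\le e^K\}\big),\qquad
r_t^{\mathrm{hi}}=R_{u_0,t}\big(r_{u_0}\one\{r_{u_0}>e^K\}\big).
\]
Note that $\mu_t[r_t^{\mathrm{hi}}]=\beta$. For $t\ge u$, we have $t-u_0\ge\delta/2$. For $C_1$ large, $\lambda$ is therefore at least the number $\Gamma$ of Lemma~\ref{lem:smooth} with $H=K$. That lemma gives
\[
\mu_t\big[(G_tr_t^{\mathrm{lo}}-\lambda r_t^{\mathrm{lo}})_+\big]\le3\lambda e^{-L}.
\]
Using $r_t^{\mathrm{hi}}\le r_t$, we conclude that
\begin{equation}\label{eq:reduce}
M_t[V_\rt]\lesssim(d+\lambda)e^{-L}+\mu_t\big[\one\{r_t^{\mathrm{hi}}<\bar r\}\,(G_tr_t^{\mathrm{hi}})_+\big].
\end{equation}

\paragraph{Step 3: truncating the high part.}
Let $u_1=u-\delta/4$. For $t\in[u_1,v]$, every entry of each factor of $R_{u_0,t}$ is $\gtrsim1$. Hence
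\begin{equation}\label{eq:harnack}
r_t^{\mathrm{hi}}(y\odot_ib)\lesssim r_t^{\mathrm{hi}}(y).
\end{equation}
Put $f_t=\min(r_t^{\mathrm{hi}},\bar r)$, which is Lipschitz in $t$. Put $\eta_t=\partial_tf_t-A_tf_t$. Since $\partial_tr_t^{\mathrm{hi}}=A_tr_t^{\mathrm{hi}}$, for almost every $t$ we have
\[
\eta_t(y)=\sum_i\sum_{b\ne y^i}A_{t,i}(y^i,b)\times
\begin{cases}
\big(r_t^{\mathrm{hi}}(y\odot_ib)-\bar r\big)_+,&r_t^{\mathrm{hi}}(y)<\bar r,\\
\bar r-f_t(y\odot_ib),&r_t^{\mathrm{hi}}(y)\ge\bar r.
\end{cases}
\]
By \eqref{eq:harnack}, $0\le\eta_t\lesssim d\bar r$. So $\eta_t\le e^{2L/\theta}$ for $C_0$ large. By \eqref{eq:basic}, $\frac{\mathrm d}{\mathrm dt}\mu_t[f_t]=\mu_t[\eta_t]$. Consequently,
\begin{equation}\label{eq:mass}
\mu_{u_1}[f_{u_1}]+\int_{u_1}^v\mu_s[\eta_s]\dd s=\mu_v[f_v]\le\beta .
\end{equation}

On $\{r_t^{\mathrm{hi}}<\bar r\}$, the difference $G_tr_t^{\mathrm{hi}}-G_tf_t$ is given by the formula for $\eta_t$ with $G_t$ in place of $A_t$. By \eqref{eq:bounded}, it is $\lesssim\eta_t$. Thus the last term of \eqref{eq:reduce} is $\lesssim\mu_t[\eta_t]+\mu_t[(G_tf_t)_+]$.

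\paragraph{Step 4: smoothing the sources.}
Duhamel's formula gives
\[
f_t=R_{u_1,t}f_{u_1}+\int_{u_1}^tR_{s,t}\eta_s\dd s .
\]
Apply Lemma~\ref{lem:smooth} to each term, with $H=2L/\theta$. For $s$ close to $t$, use instead the bound $\mu_t[|G_tf|]\lesssim d\,\mu_t[f]$, valid for $f\ge0$. For $t\in[u,v]$, this gives
\[
\mu_t[(G_tf_t)_+]\lesssim\frac L{\sqrt\theta}\big(\mu_{u_1}[f_{u_1}]+e^{-L}\big)
+\int_{u_1}^t\min\Big\{d,\ \frac{L}{\sqrt\theta\,(t-s)}\Big\}\big(\mu_s[\eta_s]+e^{-L}\big)\dd s .
\]
For fixed $s$, the integral of the minimum over $t\in[s,v]$ is $\lesssim L^2\theta^{-1/2}$. By Fubini's theorem and \eqref{eq:mass},
\[
\int_u^vM_t[V_\rt]\dd t\lesssim(d+\lambda)e^{-L}+L^2\theta^{-1/2}(\beta+e^{-L}).
\]
Averaging over the anchor completes the proof, since $\E_x\beta=\cP(K)$. \qed

\subsection{Proof of Proposition~\ref{prop:tail}}

The first claim follows from Lemma~\ref{lem:temper} and Markov's inequality.

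For a mixture, let $\Xi$ be the label of the component. The coordinates are independent given $\Xi$, so $\sum_i\ent(X_0^i\mid X_0^{-i})\ge\ent(X_0\mid\Xi)$. This gives the standard bound $\dtc(X_0)\le\mi(X_0;\Xi)$ \cite{taustin}. Conditioning on whether $\Xi$ is one of the $m$ main components, we get
\[
\dtc(X_0)\le\log2+\log m+e^{-L}d\log S\le2+\log m .
\]

Let $\omega_a$ be the weight of component $a$, and let $Q_a=\bigotimes_iQ_{a,i}$ be the law of $X_\ell$ given $\Xi=a$. Set $\Delta(a,a')=\sum_i\|Q_{a,i}-Q_{a',i}\|_1^2\le4d$. Let $\Xi'$ be a conditionally independent draw from the posterior of $\Xi$ given $X_\ell$. Since $q_\ell\ge\sqrt{\omega_aQ_a\,\omega_{a'}Q_{a'}}$,
\[
\Pr(\Xi=a,\ \Xi'=a')=\sum_x\frac{\omega_aQ_a(x)\,\omega_{a'}Q_{a'}(x)}{q_\ell(x)}\le\sum_x\sqrt{Q_a(x)Q_{a'}(x)}\le e^{-\Delta(a,a')/8}.
\]
The last step applies $\sum_b\sqrt{p(b)p'(b)}\le e^{-\|p-p'\|_1^2/8}$ in each coordinate.

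A union bound over pairs of main components gives $\Pr(\Delta(\Xi,\Xi')>16\log m+8L)\le3e^{-L}$. Put $\bar\Delta=\E[\Delta(\Xi,\Xi')\mid\Xi,X_\ell]$. By Markov's inequality and $\Delta\le4d$,
\begin{equation}\label{eq:bar}
\Pr\big(\bar\Delta>16\log m+8L+1\big)\le12\,de^{-L}.
\end{equation}

Next, $\rho_{\ell,i}=\sum_a\Pr(\Xi=a\mid X_\ell^{-i}=x^{-i})\,Q_{a,i}$. The entries of $Q_{a,i}$ are $\gtrsim1$, so
\[
\Pr(\Xi=a\mid X_\ell^{-i}=x^{-i})\lesssim\Pr(\Xi=a\mid X_\ell=x).
\]
Jensen's inequality then gives $\sum_i\|Q_{\Xi,i}-\rho_{\ell,i}\|_1^2\lesssim\bar\Delta$.

Let $\sigma$ be the law of $Y=X_{u_0}$ given $(\Xi,X_\ell)$. It is a product measure. Its marginals are given by the formula for $\mu_{u_0,i}$, with the $i$th marginal of component $\Xi$ in place of $\pi_{\ell,i}(x^{-i})$. Hence $\chi^2(\sigma_i\|\mu_{u_0,i})\lesssim\|Q_{\Xi,i}-\rho_{\ell,i}\|_1^2$. It follows that
\[
\log\E\Big[\frac{\sigma(Y)}{\mu_{u_0}(Y)}\,\Big|\,\Xi,X_\ell\Big]\lesssim\bar\Delta,\qquad
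\E\Big[\frac{\nu_{u_0}(Y)}{\sigma(Y)}\,\Big|\,\Xi,X_\ell\Big]=1 .
\]
The product of these two ratios is $r_{u_0}(Y)$. Applying Markov's inequality to each gives $\log r_{u_0}(Y)\lesssim\bar\Delta+L$, except with probability $2e^{-L}$. Together with \eqref{eq:bar}, this proves the claim. \qed

\section{Proofs of the results in Appendix~\ref{app:tech}}\label{app:techproofs}

\subsection{Proof of Lemma~\ref{lem:info}}

Let $Y=X_t$ and $Z=X_s$. Let $U_j$ take its first $j$ coordinates from $Z$ and the others from $Y$. For any random vector $U$ and any $j$,
\[
\dtc(U)=\ent(U^{-j})-\sum_{i\ne j}\ent(U^i\mid U^{-i}).
\]
We have $U_{j-1}^{-j}=U_j^{-j}$, and $Z^j$ is obtained from $Y^j$ by independent noise. Therefore
\begin{align*}
\dtc(U_{j-1})-\dtc(U_j)&=\sum_{i\ne j}\mi(U_j^i;Y^j\mid U_j^{-i})\\
&\ge\sum_{i\ne j}\mi(Z^i;Y^j\mid U_j^{-i})=\sum_i\big(\ent(Z^i\mid U_j^{-i})-\ent(Z^i\mid U_{j-1}^{-i})\big).
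\end{align*}
The inequality is data processing. In the last sum, the term $i=j$ is zero. Summing over $j$ gives
\[
\dtc(Y)-\dtc(Z)\ge\sum_i\big(\ent(Z^i\mid Z^{-i})-\ent(Z^i\mid Y^{-i})\big)
=\sum_i\E\,\KL\big(\pi_{t,i}(Y^{-i})P_s\,\big\|\,\pi_{s,i}(Z^{-i})P_s\big).
\]
Now use Pinsker's inequality and $(\pi-\pi')P_t=e^{s-t}(\pi-\pi')P_s$. \qed

\subsection{Proof of Lemma~\ref{lem:temper}}

For a product measure $\mu$, subadditivity of entropy \cite[Chapter 4]{blm} states that
\[
\KL(\nu\|\mu)\le\sum_i\E_{y\sim\nu}\,\KL\big(\nu(\cdot\mid y^{-i})\,\|\,\mu_i\big).
\]
The laws $\nu_t(\cdot\mid y^{-i})$ and $\mu_{t,i}$ are obtained from $\pi_{t,i}(y^{-i})P_t$ and $\rho_{t,i}$ by multiplying with $P_{\ell-t}(\cdot,x^i)$ and normalizing. All entries involved are $\asymp1$. Bounding $\KL$ by $\chi^2$, the $i$th divergence is thus $\lesssim\|\pi_{t,i}(y^{-i})P_t-\rho_{t,i}\|_1^2$.

Lemma~\ref{lem:info} now gives $\E_x\KL(\nu_t\|\mu_t)\lesssim D$. Since $\nu_t[(\log r_t)_-]\le1\le D$, the first claim follows.

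For $r\ge1$ we have $r-r^{1-\theta}\le\theta r\log r$, and for $r<1$ we have $r^{1-\theta}-r\le\theta$. Hence $\|M_t-\nu_t\|_1\le\theta(\nu_t[(\log r_t)_+]+1)$, which gives the second claim.

For the third, use $\theta L\le1$. If $r\ge e^{-L}$, then $r^{1-\theta}\le er$. Otherwise, $r^{1-\theta}\le e^{1-L}$. \qed

\subsection{Proof of Lemma~\ref{lem:smooth}}

Write $R=R_{s,t}=\bigotimes_iR_i$. All entries of $R_i$ are $\gtrsim t-s$. So there is $\gamma\in(0,1/2]$ with $\gamma\gtrsim t-s$ and $R_i(c,b)\ge\gamma\mu_{s,i}(b)$ for all $i,c,b$.

Draw $(y,z)$ with law $\mu_t(y)R(y,z)$ as follows. Put each coordinate in a set $U$ independently with probability $\gamma$. For $i\in U$, draw $(y^i,z^i)$ from $\mu_{t,i}\otimes\mu_{s,i}$. For $i\notin U$, draw it from the law $\mu_{t,i}(c)\big(R_i(c,b)-\gamma\mu_{s,i}(b)\big)/(1-\gamma)$. Given $\mathcal F=(U,y^{-U},z^{-U})$, the vectors $y^U$ and $z^U$ are independent and have product laws.

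Let $\varphi:[S]^d\to[0,1]$. Put $\bar\varphi=\E[\varphi(y)\mid\mathcal F]$ and $\bar f=\E[f(z)\mid\mathcal F]$. For $i\in U$, put
\[
\varphi_i(c)=\E[\varphi(y)\mid\mathcal F,\ y^i=c],\qquad f_i(b)=\E[f(z)\mid\mathcal F,\ z^i=b].
\]

View $G_{t,i}$ as a rate matrix with zero row sums, and let $\kappa_i(c,b)=\mu_{t,i}(c)(G_{t,i}R_i)(c,b)$. Then $|\kappa_i(c,b)|\lesssim1$. The row sums of $\kappa_i$ vanish because $R_i$ is stochastic. Its column sums vanish because $\mu_{t,i}G_{t,i}=0$.

The term of $\mu_t[\varphi\,G_tRf]$ belonging to coordinate $i$ is obtained from $\E[\varphi(y)f(z)]$ by replacing the law of $(y^i,z^i)$ with $\kappa_i$. The event $\{i\in U\}$ is independent of the other coordinates. Hence
\begin{align*}
\mu_t[\varphi\,G_tRf]&=\frac1\gamma\,\E\sum_{i\in U}\sum_{c,b}\kappa_i(c,b)\,\varphi_i(c)f_i(b)\\
&=\frac1\gamma\,\E\sum_{i\in U}\sum_{c,b}\kappa_i(c,b)\big(\varphi_i(c)-\bar\varphi\big)\big(f_i(b)-\bar f\big).
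\end{align*}

Fix $\mathcal F$ with $\bar f>0$, and reweight the product law of $z^U$ by $f/\bar f$. The new law has KL divergence at most $H+\log(1/\bar f)$ from the product law. Its marginals are $\mu_{s,i}(b)f_i(b)/\bar f$. The divergences of the marginals from a product reference sum to at most the joint divergence. Pinsker's inequality and \eqref{eq:bounded} therefore give
\[
\sum_{i\in U}\max_b|f_i(b)-\bar f|^2\lesssim\bar f^2\big(H+\log(1/\bar f)\big)\le(H+L)(\bar f+e^{-L})^2 .
\]
The last inequality is immediate for $\bar f\ge e^{-L}$. For smaller $\bar f$, it holds because $z^2(H+\log(1/z))$ increases on $(0,e^{-L}]$. If $\bar f=0$, the left side vanishes. The same argument with $H=0$ gives
\[
\sum_{i\in U}\max_c|\varphi_i(c)-\bar\varphi|^2\lesssim L(\bar\varphi+e^{-L})^2 .
\]

By the Cauchy--Schwarz inequality, for some $\Gamma\lesssim\sqrt{L(H+L)}/(t-s)$,
\[
\mu_t[\varphi\,G_tRf]\le\Gamma\,\E\big[(\bar\varphi+e^{-L})(\bar f+e^{-L})\big]\le\Gamma\mu_t[\varphi\,Rf]+\Gamma e^{-L}(\mu_s[f]+2).
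\]
Here we used $\E[\bar\varphi\bar f]=\mu_t[\varphi\,Rf]$ and $\E\bar f=\mu_s[f]$. Taking $\varphi=\one\{G_tRf>\Gamma Rf\}$ proves the first claim. The second follows from $\mu_t[Rf]=\mu_s[f]$. \qed

\end{document}
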